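# Effective Smoothness: Nonsmooth Regression in Polylogarithmically Many Passes for Any Design with Random-Effects Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate methods fit a linear model with smooth losses and ridge parameter $\mu\approx1/n$ in logarithmically many passes. For nonsmooth losses, their general bounds are polynomial in the inverse accuracy $1/\varepsilon$. We close this gap, up to logarithms, for regression with random labels.

The features are arbitrary vectors in the unit ball, in any dimension. The losses are even, convex and Lipschitz. The labels follow a Gaussian random-effects model scaled to the penalty. Their noise is symmetric, has a Gaussian component, and gives each expected loss constant curvature at zero. For $\mu\ge C\log(n\log(n/\varepsilon))/n$, an adaptively sampled dual coordinate method reaches accuracy $\varepsilon$ with probability $0.9$ in $n\cdot\mathrm{polylog}(n/\varepsilon)$ steps. This covers the absolute, Huber and support vector regression losses, with no condition on rank, margin or smoothness.

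## 1 Introduction

Our subject is the regression objective

$$P(w)=\sum_{j=1}^n\phi_j(y_j-x_j^\top w)+\tfrac12\|w\|^2,\qquad \|x_j\|\le\rho\le1,$$

with $n\ge2$ convex 1-Lipschitz losses $\phi_j$. Up to scaling, this is the average loss on features in the unit ball with ridge parameter $\mu=1/(n\rho^2)$.

When the losses have bounded curvature, Stochastic Dual Coordinate Ascent (SDCA) minimizes $P$ in logarithmically many passes. Without smoothness, accelerated SDCA needs $\tilde O(n+\sqrt{n/(\mu\varepsilon)})$ steps for average error $\varepsilon$ [2]. For general finite sums, oracle lower bounds match this rate [3].

Vainsencher, Liu and Zhang [1] observed that in practice only a small, stable set of losses keeps needing attention. They proved speedups from local smoothness, which apply once the optimum is certified to lie in a small ball. They asked which problems behave this way, and noted that the theory does not quantify the gains for nonsmooth losses.

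Two difficulties stand in the way. Local smoothness at the optimum is infinite for every example fitted exactly at a kink. The important examples must also be found from a cold start. We overcome both when the design is worst case and only the labels are random.

Let $X$ have rows $x_j^\top$, and put $K=XX^\top$ and $M=I+X^\top X$.

**Definition 1.** For $\nu\in(0,1]$, an instance is *$\nu$-noisy* if $X$ is fixed and $y=Xw_0+\zeta+\xi$, where:

1. $w_0\sim N(0,\Sigma)$, $\xi\sim N(0,I_n)$ and $\zeta_1,\dots,\zeta_n$ are independent, and each $\zeta_j$ is symmetric.
2. Each $\phi_j$ is even, and $\mathbb E[\xi_j\phi_j'(\zeta_j+\xi_j)]\ge\nu$.
3. $\nu I\preceq\Sigma\preceq M/\nu$.
4. Either $\Sigma\preceq I/\nu$, or every $\zeta_j$ is sub-Gaussian with variance proxy $1/\nu$.

*Remark 2.* The basic case is $\Sigma=I$, the prior that corresponds to the penalty. It is also Gaussian process regression with kernel matrix $K$. In this case $\zeta$ may have arbitrarily heavy tails. Item 2 bounds from below the curvature of the *expected* loss at zero. If $\Pr(|\zeta_j|\le1)\ge1/2$, it holds with an absolute constant for the absolute loss, and for Huber and insensitive losses of unit slope and any width at most 1. Item 4 is used only for initialization.

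The following quantity replaces the sum of square roots of local smoothness constants.

**Definition 3.** Let $D$ be a positive diagonal matrix of curvatures. Weights $k_1,\dots,k_n\ge1$ are *valid* for $D$ if

$$K+D^{-1}\succeq\operatorname{diag}(k_j^{-2}).$$

The *effective smoothness* $\mathcal W(D)$ is the least sum of valid weights.

The weights $k_j=\max(1,\sqrt{D_j})$ are always valid. They can be very wasteful, because $K$ supplies dual curvature to examples whose features are far from linearly dependent.

In Theorem 7 we prove that $\mathbb E\,\mathcal W=O(n\log n)$ at the optimum, however large the curvatures are, provided $\rho^2\le c/\log n$. Lemma 8 shows how to learn nearly optimal weights.

For $\varepsilon,\delta\in(0,1/2)$, put

$$L=\log\big(n\log(n/\varepsilon)/\delta\big).$$

On $\nu$-noisy instances with $\rho^2\le c/L$, Theorem 13 shows that all local curvatures change slowly as a smoothing parameter goes to zero. Together these results give **Theorem 14: on such instances, $P$ is minimized to accuracy $\varepsilon$, with probability $1-\delta$, in $\delta^{-1}n\cdot\mathrm{polylog}(n/(\varepsilon\delta))$ coordinate steps.**

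A step uses $O(1)$ vector operations with one $x_j$ and $O(1)$ scalar evaluations for its smoothed loss. For constant $\delta$, the time is thus $\tilde O(ns)$ for $s$-sparse features, and $\tilde O(n^2)$ for a given kernel matrix.

We know of no earlier nearly linear bound at this level of regularization that allows nonsmooth losses, high accuracy and arbitrary designs of unrestricted rank.

- Error bounds give linear convergence for piecewise quadratic problems, but with data-dependent constants [5].
- Adaptive sampling [1, 6] improves rates in terms of the state the algorithm has reached.
- Worst-case high-accuracy methods take $\tilde O(nd+d^{2.5})$ time for $\ell_1$ regression in dimension $d$ [7], or about matrix multiplication time [8, 9].
- Portnoy and Koenker [10] used label noise to accelerate $\ell_1$ regression when $n$ is much larger than $d$.

Several ingredients come from elsewhere. Homotopy with quadratically extended losses appears in [11], and our smoothing is a form of the entropic barrier [12]. Averaging over signs is classical in linear programming [13, 14]. We also use the Gaussian decomposition of spin systems in [15], the determinantal inverse formula in [16], and Nyström sampling bounds as in [17]. Matrix potentials are used to learn diagonal scalings in [18].

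Throughout, $c,C>0$ and implied constants depend only on $\nu$.

## 2 Effective smoothness and dual coordinate ascent

We first explain why valid weights matter.

**Lemma 4** ([4], after rescaling coordinates). *Suppose $\nabla^2f\succeq\operatorname{diag}(\lambda_j)\succ0$ and $\partial_j^2f\le L_j$ everywhere. Accelerated coordinate descent, sampling $j$ in proportion to $\sqrt{L_j/\lambda_j}$, reduces expected suboptimality by a factor $\varepsilon'$ in $O(\sum_j\sqrt{L_j/\lambda_j}\,\log(2/\varepsilon'))$ steps.*

We apply this to $f(\alpha)=\frac12\alpha^\top K\alpha+\sum_jf_j(\alpha_j)$, where each $f_j''$ is within a constant factor of $1/D_j$. If $k$ is valid, we may take $\lambda_j=c(k_j^{-2}+D_j^{-1})$ and $L_j=C(1+D_j^{-1})$. The number of steps is then

$$O\Big(\sum_jk_j\log(2/\varepsilon')\Big).\tag{1}$$

The usual implicit representation of the iterates makes each step touch one example [19].

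For the rest of this section, the losses are any $C^2$ functions $\psi_j$ with $|\psi_j'|\le1$ and $\psi_j''>0$. At the minimizer $w$, write

$$r=y-Xw,\quad v=w-w_0,\quad \alpha_j=\psi_j'(r_j),\quad D_j=\psi_j''(r_j),$$

$$H=I+X^\top DX,\qquad N=(K+D^{-1})^{-1}.$$

Optimality says that $w=X^\top\alpha$. By the Woodbury identity, the leverage of example $j$ satisfies

$$\tau_j:=D_jx_j^\top H^{-1}x_j=1-N_{jj}/D_j\le\min(1,D_j).\tag{2}$$

Let $\varphi$ denote the standard Gaussian density in any dimension.

**Lemma 5.** *Fix $\zeta$, and let $w_0$ have any density $q$. Then $\mathbb EN_{jj}\le1$, and $(r,v)$ has density*

$$\det(H)\,\varphi(r-\zeta+Xv)\,q(X^\top\alpha-v).\tag{3}$$

*Proof.* Differentiating $\alpha=\psi'(y-K\alpha)$ gives $\partial\alpha/\partial y=N$. Since $\alpha_j\in[-1,1]$, we have $\int N_{jj}\,d\xi_j\le2$. The density of $\xi_j$ is at most $1/2$, which proves the first claim.

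The map $(r,v)\mapsto(\xi,w_0)=(r-\zeta+Xv,\ X^\top\alpha-v)$ is a bijection, because the minimizer exists and is unique. Its Jacobian has absolute determinant $\det H$. $\square$

We also need a form of the matrix Chernoff bound.

**Lemma 6.** *Take at most $n$ vectors $u_j$ of norm at most 1. Suppose a random set $B$ contains each $j$ with probability at least $p_j$, conditionally on the membership of all other indices. Let $\Xi\ge0$ be the least number such that*

$$\tfrac12\sum_jp_ju_ju_j^\top\preceq\sum_{j\in B}u_ju_j^\top+\Xi I.$$

*Then $\mathbb E\,\Xi\le\log(n+1)$.*

*Proof.* By sequential coupling, $B$ contains a set with independent Bernoulli($p_j$) indicators $b_j$. Since $\Xi$ decreases as $B$ grows, it suffices to treat that set. Work in the span of the $u_j$. We have $\log\mathbb Ee^{-b_ju_ju_j^\top}\preceq-\frac12p_ju_ju_j^\top$. Subadditivity of matrix cumulant generating functions [20] gives

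$$\mathbb E\operatorname{tr}\exp\sum_j(\tfrac12p_j-b_j)u_ju_j^\top\le n.$$

Hence $\mathbb Ee^\Xi\le n+1$, and Jensen's inequality finishes the proof. $\square$

### 2.1 Effective smoothness is nearly linear

**Theorem 7.** *Let $X$ and $\zeta$ be fixed, with $\rho^2\le c/\log n$. Let $w_0\sim N(0,\Sigma)$ and $\xi\sim N(0,I)$ be independent, with $\Sigma\succeq\nu I$. For any losses $\psi_j$ as above, not necessarily even,*

$$\mathbb E\,\mathcal W(D)\le Cn\log n.$$

The determinant in (3) favors sets of curved losses whose features are linearly independent. We show that such a set is a random thinning of a slightly larger set of the same kind. Thinning destroys the near-dependencies that involve many examples.

*Proof.* We may assume that the $x_j$ are linearly independent. To see this, append to each a private coordinate of size $\epsilon$, extend $\Sigma$ by the identity, and let $\epsilon\to0$ using Fatou's lemma.

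**Step 1: a prior that changes slowly along each $x_j$.** Let

$$\mathcal C=\{z:|x_j^\top\Sigma^{-1/2}z|\le1\text{ for all }j\},$$

$$\Upsilon(z)=\max_{z'\in\mathcal C}\big(z^\top z'-\tfrac12\|z'\|^2\big)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,\mathcal C)^2.$$

By a union bound, $\mathcal C$ has Gaussian measure at least $0.9$. By Gaussian isoperimetry, the distance from a standard Gaussian vector to $\mathcal C$ is stochastically at most $(Z-1)_+$, where $Z\sim N(0,1)$. Therefore $\mathbb Ee^{\operatorname{dist}^2/2}\le1+\varphi(1)\le2$.

So the density of $N(0,\Sigma)$ is at most twice the probability density $q(w)\propto e^{-\Upsilon(\Sigma^{-1/2}w)}$. It suffices to prove the theorem under $q$. The first formula for $\Upsilon$ gives

$$e^{-1}\le q(w+ax_j)/q(w)\le e\qquad\text{for all }w,\ j\text{ and }|a|\le1.\tag{4}$$

**Step 2: condition on half of the examples.** Split the indices into $I_1,I_2$ by independent fair coins. Let $\mathcal F$ be generated by the split and $(r_j)_{j\in I_1}$. Put

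$$H_1=I+\sum_{j\in I_1}D_jx_jx_j^\top,\qquad z_j=H_1^{-1/2}x_j\quad(j\in I_2).$$

The Gram matrix $G\succ0$ of the $z_j$ is $\mathcal F$-measurable. Write $G_S$ for its principal submatrix on $S$, and $D^S=\prod_{j\in S}D_j$. Schur complements and the principal minor expansion give

$$N_{I_2I_2}=(G+D_{I_2}^{-1})^{-1},\qquad \det H=\det H_1\sum_{S\subseteq I_2}D^S\det G_S .$$

Given the data and the split, draw $S\subseteq I_2$ with probability proportional to $D^S\det G_S$. Differentiate the identity $\det(G+D_{I_2}^{-1})=\sum_S\det G_S/D^{I_2\setminus S}$ with respect to $G$. This gives

$$N_{I_2I_2}=\mathbb E[G_S^{-1}\mid\text{data, split}],\tag{5}$$

where $G_S^{-1}$ is padded with zeros.

Define the $\mathcal F$-measurable quantities

$$\pi_j=\mathbb E[\tau_j\mid\mathcal F],\qquad \Gamma=\max\Big(1,\Big\|\sum_{j\in I_2}\pi_jz_jz_j^\top\Big\|\Big),\qquad p_j=\pi_j/\Gamma .$$

Conditionally on the data, apply Lemma 6 with $B=I_1$ and $u_j=\sqrt{\min(1,D_j)}\,x_j$. By (2), it gives $\sum_j\tau_jx_jx_j^\top\preceq4(1+\Xi)H_1$. Conditional Jensen then yields

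$$\mathbb E\,\Gamma\le C\log n.\tag{6}$$

**Step 3: enlarge $S$.** Let $\Omega=\sum_{j\in I_2}p_jz_jz_j^\top\preceq I$, and let $\Pi_S$ project onto $\{z_j:j\in S\}^\perp$. Draw $S'$, with $S\subseteq S'\subseteq I_2$, with probability

$$\frac{p^{S'\setminus S}\det G_{S'}}{\mathcal N(S)\det G_S},\qquad \mathcal N(S)=\det(I+\Omega^{1/2}\Pi_S\Omega^{1/2}).$$

These probabilities sum to one by the principal minor expansion. Adding an index to $S$ subtracts from $\Omega^{1/2}\Pi_S\Omega^{1/2}$ a positive semidefinite matrix of rank at most one and norm at most one. Hence $\mathcal N(S)/\mathcal N(S\cup\{j\})\in[1,2]$.

By (3), the joint density of $(r_{I_2},v,S,S')$ given $\mathcal F$ is proportional to

$$\varphi(r-\zeta+Xv)\,q(X^\top\alpha-v)\,D^S\,p^{S'\setminus S}\det G_{S'}\,/\,\mathcal N(S).$$

Fix $j\in I_2$. Condition on everything except $r_j$ and the membership of $j$, and integrate out $r_j$. The cases $j\notin S'$, $j\in S'\setminus S$ and $j\in S$ have relative weights

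$$1,\qquad \beta p_j,\qquad \beta\chi,\qquad\text{where }\beta=\frac{\det G_{S'\cup\{j\}}}{\det G_{S'\setminus\{j\}}}.$$

Here $\chi\le2\cdot e^2\cdot2/\sqrt{2\pi}<12$. The three factors come from the ratio of normalizers, from (4), and from $\int\psi_j''\le2$ together with the bound on the Gaussian density.

Put $a_j=(G_{S'}^{-1})_{jj}$, which equals $1/\beta$ if $j\in S'$ and zero otherwise. The weights above imply

$$\mathbb E[a_j\mid\mathcal F]\le13,\qquad \Pr\big(j\notin S\mid\mathcal F,S',S\setminus\{j\}\big)\ge p_j/13\quad(j\in S').\tag{7}$$

**Step 4: thin $S'$ back to $S$.** Condition on $\mathcal F$ and $S'$. Write $G_{S'}^{-1}$ as the Gram matrix of vectors $\sqrt{a_j}\,u_j$ with $\|u_j\|=1$. Let $B=S'\setminus S$, and let $\Pi$ project onto $\{u_j:j\in B\}^\perp$. By the block inverse formula, $G_S^{-1}$ is the Gram matrix of the vectors $\sqrt{a_j}\,\Pi u_j$.

By (7), Lemma 6 applies to $B$ with probabilities $p_j/13$. Multiplying its conclusion by $\Pi$ on both sides gives $\|\sum_jp_j\Pi u_ju_j^\top\Pi\|\le26\,\Xi$. Equivalently,

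$$G_S^{-1}\preceq26\,\Xi\operatorname{diag}(a_j/p_j),\qquad \mathbb E[\Xi\mid\mathcal F,S']\le\log(n+1).$$

Set $m_j=26\,\mathbb E[\Xi a_j\mid\text{data, split}]$. By (5) and (7),

$$N_{I_2I_2}\preceq\operatorname{diag}(m_j/p_j),\qquad \mathbb E[m_j\mid\mathcal F]\le C\log n.$$

**Step 5: choose the weights.** Repeat the construction with the halves exchanged. A positive semidefinite matrix is at most twice its two-block diagonal part. So $N\preceq\Theta=\operatorname{diag}(\theta_j)$, where $\theta_j=2m_j/p_j$.

It follows that $K+D^{-1}\succeq\frac12(\Theta^{-1}+D^{-1})$. Thus $k_j=1+\sqrt{2\min(D_j,\theta_j)}$ is valid. If $\tau_j<1/2$, then $D_j\le2N_{jj}$ by (2). Otherwise $\theta_j\le2\tau_j\theta_j$. In both cases,

$$k_j\le1+2\sqrt{N_{jj}}+\sqrt{8m_j}\,\sqrt{\Gamma\tau_j/\pi_j}.$$

Now $\mathbb E[\Gamma\tau_j/\pi_j\mid\mathcal F]=\Gamma$. Cauchy–Schwarz, Lemma 5 and (6) give $\mathbb Ek_j\le C\log n$. $\square$

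### 2.2 The Reweight algorithm

The weights in the proof depend on the unknown distribution. Algorithm 1 finds nearly as good ones by moving effort to the coordinates that carry slowly converging directions. It needs a linear system solver, which the previous stage of our method will supply.

> **Algorithm 1** Reweight. Input: $D$, valid weights $k^{\rm old}$, and $W\ge\mathcal W(D)$.
>
> 1. Set $k_j=1$ for all $j$, and $h=\lceil\log_2n\rceil$.
> 2. Repeat:
>    - (a) Let $B=\operatorname{diag}(k)^{-1}(K+D^{-1})^{-1}\operatorname{diag}(k)^{-1}$.
>    - (b) Compute each $m_j$ within a factor 2 of $1+(B^{2h})_{jj}$.
>    - (c) If $\sum_jm_j\le4\cdot8^{2h}$, return $5k$.
>    - (d) Set $k_j\leftarrow k_j+32\,W\,m_j/\sum_lm_l$ for all $j$.

**Lemma 8.** *With probability $1-\delta'$, Algorithm 1 returns valid weights of sum $O(W\log n\log W)$. It uses $\sum_jk_j^{\rm old}\cdot\mathrm{polylog}(W/\delta')$ coordinate steps.*

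*Proof.* Let $k^*$ be valid with sum at most $W$. Then $\|B\|\le\|(K+D^{-1})^{-1}\|\le W^2$ throughout.

For (b), average $1+(B^hg)_j^2$ over $O(\log(W/\delta'))$ standard Gaussian vectors $g$. Chi-squared concentration gives accuracy within a factor $3/2$. Apply the inverse using (1) with weights $k^{\rm old}$. Relative error $(\delta'/W)^{Ch}$ per solve keeps the estimates within a factor 2.

On return, $\operatorname{tr}B^{2h}\le8\cdot8^{2h}$. So $\|B\|\le25$, and $5k$ is valid.

If the algorithm does not return, then $\operatorname{tr}B^{2h}\ge8^{2h}\ge n$. Put $f_j=(B^{2h})_{jj}/\operatorname{tr}B^{2h}$, so that $m_j/\sum_lm_l\ge f_j/8$. Since $B^{-1}\succeq\operatorname{diag}((k_j/k_j^*)^2)$, Hölder's inequality gives

$$\sum_jf_j(k_j/k_j^*)^2\le\frac{\operatorname{tr}B^{2h-1}}{\operatorname{tr}B^{2h}}\le\Big(\frac n{\operatorname{tr}B^{2h}}\Big)^{1/(2h)}\le\frac14 .$$

The indices with $k_j>k_j^*$ therefore have $f$-mass at most $1/4$. So do those with $k_j\le k_j^*$ and $f_j\le k_j/(4W)$. Step (d) at least doubles every other weight.

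The new matrix is $EBE$, where $E\preceq I$ is diagonal and $E_{jj}\le1/2$ on at least half of the $f$-mass. The Lieb–Thirring inequality gives

$$\operatorname{tr}(EBE)^{2h}\le\operatorname{tr}(E^{4h}B^{2h})\le\tfrac34\operatorname{tr}B^{2h}.$$

The trace starts at most $nW^{4h}$, so there are $O(\log n\log W)$ rounds. Each adds $32W$ to the sum of the weights. $\square$

## 3 Local smoothness along a smoothing path

Section 2 applies once every curvature is known to a constant factor. We now show how to keep that knowledge while the smoothing is removed. Throughout this section, the instance is $\nu$-noisy.

### 3.1 Smoothing an arbitrary even loss

Let $\phi$ be one of the losses. It is nonconstant, so it has an asymptotic slope $a_\infty\in(0,1]$. For $t>0$ and $|\alpha|<a_\infty$, let $Z$ have density proportional to $e^{-Y(z)}$, where

$$Y(z)=(\phi(z)-\alpha z)/t.$$

Write $r$ for its mean and $\sigma^2$ for its variance. This exponential family has an open parameter domain and full support. So $\alpha\mapsto r$ is an odd increasing diffeomorphism onto $\mathbb R$.

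Define the smoothed loss by $\psi_t'(r)=\alpha$. Its curvature is $D=t/\sigma^2$. For the absolute loss, $r=2t\alpha/(1-\alpha^2)$. We regard $\alpha$ and $\sigma$ as functions of $(r,t)$. One scalar evaluation computes $\alpha$, $\sigma$ or the inverse map $\alpha\mapsto r$.

**Lemma 9.** *There is an absolute constant $C_0\ge1$ such that:*

- *(a) $\phi(z)\ge\phi(r)+\alpha(z-r)-t$ for all $z$;*
- *(b) $\sigma\ge t/2$, $\ |\partial_r\sigma|\le C_0$, and $|t\,\partial_t\log\sigma|\le C_0$;*
- *(c) $e:=\sigma\,\partial_t\alpha$ is odd in $r$, and $|e|\le1$.*

*Proof.* Integration by parts gives $\mathbb E[Y'(Z)(Z-z)]=1$. By convexity, $Y(r)\le\mathbb EY(Z)\le Y(z)+1$, which is (a). Taking $z=r$ and using $|Y'|\le2/t$ gives $\sigma\ge t/2$.

A log-concave variable satisfies $\mathbb E(Z-r)^4=O(\sigma^4)$ and $\operatorname{Var}Y(Z)\le1$ [21]. At fixed $t$, we have $\partial_r\sigma^2=\mathbb E(Z-r)^3/\sigma^2=O(\sigma)$. At fixed $\alpha$,

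$$t\,\partial_tr=\operatorname{Cov}(Z,Y(Z))\in[-\sigma,\sigma],\qquad t\,\partial_t\sigma^2=\operatorname{Cov}((Z-r)^2,Y(Z))=O(\sigma^2).$$

The chain rule gives (b), and also $e=-\operatorname{Cov}(Z,Y(Z))/\sigma$. Evenness of $\phi$ completes (c). $\square$

Let $w(t)$ minimize the objective with the losses $\psi_{j,t}$, and use the notation of Section 2 at $w(t)$. Summing Lemma 9(a) and using $w(t)=X^\top\alpha$ gives

$$P(w(t))\le\min P+nt.\tag{8}$$

Let a dot denote $d/d\log t$ along this path. Differentiating $w=X^\top\alpha$ gives $H\dot w=\sqrt t\,X^\top D^{1/2}e$. Hence

$$\dot r_j/\sigma_j=-(Qe)_j,\qquad Q=D^{1/2}XH^{-1}X^\top D^{1/2},\quad 0\preceq Q\preceq I.\tag{9}$$

The speed $\Lambda(t)=\|Qe\|_\infty$ is always at most $\sqrt n$. Since $Q$ depends only on the magnitudes $|r_j|$ and $e$ is odd, nearly random signs will make it much smaller.

### 3.2 The signs of the residuals

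The signs are strongly dependent, because $X^\top\alpha$ must equal $w$. The following lemma controls this dependence. Its proof is in Section 5.

**Lemma 10.** *For each $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $V$ have $n$ rows of squared norm at most $c_\eta/\log n$. For any $h\in\mathbb R^n$, let $s\in\{\pm1\}^n$ have law proportional to $\exp(h^\top s-\frac12\|V^\top s\|^2)$. Then for all $a,z$,*

$$\operatorname{Var}\big(s^\top(a+Vz)\big)\le(1+\eta)(\|a\|^2+\|z\|^2).$$

Fix the constants

$$\eta=\nu^4/32,\qquad b=\eta/4,\qquad t_0=b^2.$$

For a fixed $t$, put $s_j=\operatorname{sign}r_j$ and $g=r-\zeta$. Call the collection $(|r_j|,s_j\zeta_j)_j$ the *orbit*. It determines $D$, $N$, $Q$ and the products $s_jg_j$, $s_j\alpha_j$, $s_je_j$. The orbit is *regular* if

$$X^\top\operatorname{diag}(g_j^2)X\preceq X^\top X+\eta M,\qquad I+X^\top\operatorname{diag}(g_j\alpha_j)X\succeq\tfrac\nu2M.\tag{10}$$

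**Lemma 11.** *Let $\rho^2\le c/\log n$. Given a regular orbit, $a^\top s$ and $x_j^\top v$ are centered and sub-Gaussian. Their variance proxies are $C\|a\|^2$ and $C\rho^2$, respectively.*

*Proof.* Flipping the sign of a pair $(r_j,\zeta_j)$ preserves Lebesgue measure, the law of $\zeta$, and $\det H$. Define the orbit-measurable matrices

$$U=\operatorname{diag}(s_jg_j)X,\qquad V=\operatorname{diag}(s_j\alpha_j)X\Sigma^{-1/2}.$$

By (3), the conditional law of $(s,v)$ is proportional to

$$\exp\Big(-\tfrac12\|Xv\|^2-\tfrac12\|\Sigma^{-1/2}v\|^2-\tfrac12\|V^\top s\|^2+s^\top(V\Sigma^{-1/2}-U)v\Big).$$

It is invariant under $(s,v)\mapsto(-s,-v)$, so both variables are centered.

Tilt this law by the exponential of any linear function of $(s,v)$. Given $v$, Lemma 10 applies to $s$, since the rows of $V$ have squared norm at most $\rho^2/\nu$. Write the marginal density of $v$ as $e^{-\Psi}$. For a direction $u$, with $z=\Sigma^{-1/2}u$,

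$$u^\top\nabla^2\Psi\,u=\|Xu\|^2+\|z\|^2-\operatorname{Var}\big(s^\top(Vz-Uu)\mid v\big).$$

Let $\theta=\nu^2/4$. Decompose $Vz-Uu=a'+Vz'$, where

$$z'=z-\theta\Sigma^{1/2}u,\qquad a'=\theta V\Sigma^{1/2}u-Uu.$$

Expand the squares, and use (10) and $\Sigma\preceq M/\nu$. This gives

$$\|a'\|^2+\|z'\|^2\le\|Xu\|^2+\|z\|^2+(\eta-\theta\nu+2\theta^2/\nu)\|u\|_M^2 .$$

Also $\|Xu\|^2+\|z\|^2\le\|u\|_M^2/\nu$. Lemma 10 therefore yields

$$\nabla^2\Psi\succeq(\nu^3/8-2\eta/\nu)M=(\nu^3/16)M.$$

The Brascamp–Lieb inequality [22] now gives $\operatorname{Var}f(v)\le C\,\mathbb E\|\nabla f\|_{M^{-1}}^2$. In particular, $\operatorname{Var}(x_j^\top v)\le C\rho^2$.

Next take $f(v)=\mathbb E[a^\top s\mid v]$. Its derivative along $u$ is $\operatorname{Cov}(a^\top s,\ s^\top(Vz-Uu)\mid v)$. By Lemma 10 and (10), this is at most $C\|a\|\|u\|_M$ in absolute value. The law of total variance gives $\operatorname{Var}(a^\top s)\le C\|a\|^2$.

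Both variance bounds hold under every tilt. They therefore bound the second derivatives of the two log moment generating functions, which proves the claim. $\square$

**Lemma 12.** *Let $\rho^2\le c/\log n$ and $t\le t_0$. Except with probability $Cn^Ce^{-c/\rho^2}$, the orbit is regular and $\|Xv\|_\infty\le b$.*

*Proof.* We first show that the second property implies the first on a likely event. Put $\omega=\zeta+\xi$, and suppose $\|Xv\|_\infty\le b$. Then $|g_j-\xi_j|\le b$ and $|r_j-\omega_j|\le b$. Lemma 9(a), at $z=r_j\pm b$, gives

$$\phi_j'(\omega_j-2b)-b\le\alpha_j\le\phi_j'(\omega_j+2b)+b.$$

Consequently $g_j^2\le Z_j$ and $g_j\alpha_j\ge Z_j'$, where

$$Z_j=(|\xi_j|+b)^2,\qquad Z_j'=\xi_j\phi_j'(\omega_j)-|\xi_j|\big(\phi_j'(\omega_j+2b)-\phi_j'(\omega_j-2b)+b\big)-b.$$

We have $\mathbb EZ_j\le1+3b$. We also have $\mathbb EZ_j'\ge\nu-4b$, because $|z|\varphi(z)\le1/4$ and the difference of derivatives integrates to at most $8b$.

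These variables are sub-exponential and independent across $j$. The vectors $M^{-1/2}x_j$ have norm at most $\rho$, and their outer products sum to at most $I$. By the matrix Bernstein inequality [20], except with probability $Cne^{-c/\rho^2}$,

$$\pm X^\top\operatorname{diag}(Z_j-\mathbb EZ_j)X\preceq\tfrac\eta4M,$$

and likewise for $Z'$. On this event, $\|Xv\|_\infty\le b$ implies (10).

To bound $Xv$, we deform the instance. Let $w_1\sim N(0,I)$ be independent. For $\vartheta\in[0,\pi/2]$, keep the noise and use

$$X_\vartheta=X\sin\vartheta,\qquad w_{0,\vartheta}=w_0\sin\vartheta+w_1\cos\vartheta .$$

Each deformed instance satisfies items 1–3 of Definition 1, so Lemma 11 applies to it. Since $M\sin^2\vartheta\preceq M_\vartheta$, the Bernstein event serves for all $\vartheta$ at once.

Let $\mathcal E$ be that event, intersected with $\{\|Xw_0\|_\infty,\|Xw_1\|_\infty\le\sqrt n\}$. Its complement still has probability at most $Cne^{-c/\rho^2}$.

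The vector $u(\vartheta)=X_\vartheta v_\vartheta$ starts at zero and solves

$$u=K_\vartheta\psi_t'(\omega-u)-X_\vartheta w_{0,\vartheta}.$$

Differentiate, using $(I+K_\vartheta D)^{-1}=I-K_\vartheta N$. On $\mathcal E$, this gives

$$\|u'\|\le3n^{3/2}(1+n\operatorname{tr}N).$$

If $\|u(\pi/2)\|_\infty>b$, then $u$ travels a distance at least $b/2$ while $b/2\le\|u\|_\infty\le b$. On $\mathcal E$, the orbit is regular during that travel. Markov's inequality bounds the probability of this by

$$\frac2b\int_0^{\pi/2}\mathbb E\Big[3n^{3/2}(1+n\operatorname{tr}N)\,\mathbf 1\{\text{regular},\ \|u\|_\infty\ge b/2\}\Big]\,d\vartheta .$$

The orbit determines $N$, and $\mathbb E\operatorname{tr}N\le n$. Conditioning on the orbit and applying Lemma 11 bounds the display by $Cn^5e^{-c/\rho^2}$. $\square$

Let $\Delta=c/\sqrt L$ and $t_m=t_0e^{-m\Delta}$. Stop at the first index $m_*\geq0$ with $t_{m_*}\le\varepsilon/(2n)$. Thus $m_*=O(\sqrt L\log(n/\varepsilon))$.

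**Theorem 13.** *On a $\nu$-noisy instance with $\rho^2\le c/L$, the following hold with probability $1-\delta/4$. First, $\|X(w(t_0)-w_0)\|_\infty\le1$. Second, for every $j$ and $1\le m\le m_*$, both $\sigma_j$ and $D_j$ change by a factor at most 2 between $t_{m-1}$ and $t_m$, and*

$$|r_j(t_m)-r_j(t_{m-1})|\le\sigma_j(t_m)/(20C_0).$$

*Proof.* The first claim follows from Lemma 12.

Given the orbit, $(Qe)_j=\sum_lQ_{jl}(s_le_l)\,s_l$ is a linear function of $s$ whose coefficient vector has norm at most 1. By Lemmas 11 and 12, for any prescribed $C_1$ we can choose the constants so that

$$\Pr(\Lambda(t)>C\sqrt L)\le e^{-C_1L}\qquad\text{for each }t\le t_0.$$

Since $\Lambda\le\sqrt n$, the times with $\Lambda>C\sqrt L$ contribute at most $C\sqrt n\log(n/\varepsilon)e^{-C_1L}$ in expectation to $\int\Lambda\,d\log t$. Take $C_1$ large and the constant in $\Delta$ small. Markov's inequality then gives, with probability $1-\delta/8$,

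$$\int_{t_m}^{t_{m-1}}(1+\Lambda)\,d\log t\le\frac1{40C_0}\qquad\text{for all }m.$$

By (9) and Lemma 9, $|\dot r_j|\le\Lambda\sigma_j$ and $|\dot\sigma_j|\le C_0(1+\Lambda)\sigma_j$. Integrating these inequalities proves the second claim. $\square$

### 3.3 The Path-SDCA algorithm

At each stage, Algorithm 2 keeps each smoothed loss on a short window and extends it quadratically outside. The local curvature bounds then hold globally, while the optimum stays the same.

> **Algorithm 2** Path-SDCA. Put $W=C\delta^{-1}(m_*+1)\,n\log n$.
>
> 1. If $\Sigma\preceq I/\nu$, set $\bar w=0$. Otherwise compute $\bar w$ within distance $1/2$ of the ridge estimate $X^\top(K+I)^{-1}y$. Set $\bar r=y-X\bar w$.
> 2. For $m=0,\dots,m_*$, with $t=t_m$:
>    - (a) Evaluate $\bar\alpha_j,\bar\sigma_j,\bar D_j$ at $(\bar r_j,t)$.
>    - (b) Let $J_j$ be the interval centered at $\bar r_j$, of radius 2 if $m=0$ and $\bar\sigma_j/(4C_0)$ otherwise. Let $\hat\psi_j$ equal $\psi_{j,t}$ on $J_j$, extended by its second-order Taylor polynomials at the endpoints.
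>    - (c) If $m=0$, set $k_j=\max(1,\bar D_j^{1/2})$. Otherwise set $k\leftarrow\text{Reweight}(\bar D,Ck,W)$.
>    - (d) Starting from $\bar\alpha$, run the method of Lemma 4 with weights $k$ on
>    $$f(\alpha)=\tfrac12\alpha^\top K\alpha-y^\top\alpha+\sum_j\hat\psi_j^*(\alpha_j)$$
>    for $C\sum_jk_j\log(n/(\varepsilon\delta))$ steps. Call the result $\hat\alpha$.
>    - (e) Set $\bar r_j=(\hat\psi_j^*)'(\hat\alpha_j)$.
> 3. Return $\hat w=X^\top\hat\alpha$.

**Theorem 14.** *Consider a $\nu$-noisy instance with $\rho^2\le c/L$, that is, $\mu\ge L/(cn)$. With probability at least $1-\delta$ over the labels and its own randomness, Algorithm 2 returns $\hat w$ with $P(\hat w)\le\min P+\varepsilon$ within*

$$O\Big(\delta^{-1}\,n\,\log^{O(1)}\frac n{\varepsilon\delta}\Big)$$

*coordinate steps.*

*Remark 15.* The algorithm needs $\nu$ and which case of item 4 holds. It does not otherwise need $\Sigma$ or the noise distribution. The bound is uniform over designs and over losses, and so is independent of the width of a Huber loss.

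*Proof.* **Initialization.** For the exact ridge estimate,

$$x_j^\top(\bar w-w_0)=x_j^\top M^{-1}\big(X^\top(\zeta+\xi)-w_0\big).$$

In the sub-Gaussian case this has variance proxy $C\rho^2$. So does $x_j^\top w_0$ when $\Sigma\preceq I/\nu$. In either case, $\|X(\bar w-w_0)\|_\infty\le1$ with probability $1-\delta/8$.

Unit weights are valid for $D=I$. In the sub-Gaussian case, $\|y\|\le\mathrm{poly}(n/\delta)$ with probability $1-\delta/8$. So (1) computes the ridge estimate within the stated budget.

**Good events.** Assume the event of Theorem 13. Apply Theorem 7 conditionally on $\zeta$ at each $t_m$, followed by Markov's inequality. With probability $1-\delta/4$, every $\mathcal W(D(t_m))$ is at most $W/C_2$. Here $C_2$ is as large a constant as we wish.

**Induction.** We show that stage $m$ ends with

$$|\bar r_j-r_j(t_m)|\le\sigma_j(t_m)/(40C_0)\qquad\text{for all }j.\tag{11}$$

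At stage 0, the windows contain $r_j(t_0)$. By Lemma 9(b), $D_j$ varies by a constant factor on each window, and $\bar D_j\le4/t_0$. So the initial weights have sum $O(n)$.

At the start of a later stage, (11) and Theorem 13 give $|\bar r_j-r_j(t_m)|\le\sigma_j(t_m)/(10C_0)$. Hence $\bar\sigma_j\ge0.9\,\sigma_j(t_m)$, and again $r_j(t_m)\in J_j$. On $J_j$, the curvature is within a factor 2 of $\bar D_j$.

Thus $\bar D$ is within a constant factor of $D(t_m)$ and of its own previous value. So $Ck$ is valid and $\mathcal W(\bar D)\le W$. Lemma 8 supplies valid weights of sum $O(W\log n\log W)$. This bound does not accumulate across stages.

Since the windows contain the true residuals, the minimizer of $f$ is the true dual vector $\alpha(t_m)$. The Hessian of $f$ is within a constant factor of $A=K+\bar D^{-1}$. The initial suboptimality is at most

$$C\Big(n\|K\|+\sum_j\bar D_j|J_j|^2\Big)\le Cn^2.$$

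By (1) and Markov's inequality, step (d) achieves $\|\hat\alpha-\alpha(t_m)\|_A\le c\,t_{m_*}$. It follows that the new $\bar r_j$ is within $Cc\,t_{m_*}/\sqrt{\bar D_j}$ of $r_j(t_m)$. Since $t_{m_*}\le\sqrt{t_m}$ and $\sigma_j=\sqrt{t_m/D_j}$, this proves (11) for small $c$.

The failure probabilities of all randomized subroutines can be made to total $\delta/4$ at logarithmic cost.

**Accuracy and cost.** At the end, $\|\hat w-w(t_{m_*})\|\le c\,t_{m_*}$ and $\|w(t_{m_*})\|\le n$. The function $P$ is $3n$-Lipschitz on the ball of radius $n+1$. Together with (8), this gives $P(\hat w)\le\min P+\varepsilon$.

There are $m_*+1$ stages, each costing $W\cdot\mathrm{polylog}(n/(\varepsilon\delta))$ steps. $\square$

## 4 Scope of the results

Theorem 14 is worst case in the design and the even losses, and average case in the labels. It assumes exact arithmetic and exact scalar evaluations. We have not optimized the logarithmic factors or run experiments.

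Evenness is used only in Section 3, so Theorem 7 also applies to asymmetric losses. We do not prove a cold-start bound for those losses, or for hinge-loss classification.

When $\Sigma=I$, the signal variance of each example is at most $\rho^2$, a logarithmic factor below the noise. Stronger signals are covered when the noise is sub-Gaussian and $\Sigma\preceq M/\nu$.

# Supplementary Material

## 5 Proof of Lemma 10

**Removing the field.** We use duplicated spins, as in [23]. Let $s,s'$ be independent copies, and let $T$ be the set on which they differ. Given $s+s'$, the vector $(s-s')/2$ on $T$ has the law in the lemma, with $h=0$ and matrix $\sqrt2\,V_T$.

Suppose the lemma holds for zero field and at most $n$ rows. Then

$$\operatorname{Var}\big(s^\top(a+Vz)\big)=2\,\mathbb E\Big(\tfrac12(s-s')^\top(a+Vz)\Big)^2\le2(1+\eta)\big(\mathbb E\|a_T\|^2+\tfrac12\|z\|^2\big).$$

Since $\Pr(j\in T)\le1/2$, the general case follows. Assume from now on that $h=0$ and that the rows $V_j$ have norm at most $\varrho$, where $\varrho^2\le2c_\eta/\log n$.

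**A tail bound.** Let $g$ be a standard Gaussian vector and $\theta_j=V_j^\top g$. For an index set $I$, put $f_I(g)=\prod_{j\in I}|\cos\theta_j|$. We claim that for every unit vector $u$ and $R\ge0$,

$$\mathbb E\big[f_I\,\mathbf 1\{u^\top g\ge R\}\big]\le2e^{-R^2/4}\,\mathbb Ef_I.\tag{12}$$

Put $F(g)=f_I(g)e^{-\|g\|^2/2}$. Cover the half-space by the convex cells

$$B_m=\{g:\ u^\top g\ge R,\ \ |\theta_j-\pi m_j|\le\pi/2\text{ for all }j\in I\},\qquad m\in\mathbb Z^I.$$

Each cosine keeps its sign on a cell, and $\cos(x+x')\cos(x-x')\le\cos^2x\cos^2x'$. So for $g_1,g_2\in B_m$,

$$\sqrt{F(g_1)F(g_2)}\le F\Big(\frac{g_1+g_2}2\Big)\,F\Big(\frac{g_1-g_2}2\Big).$$

Let $g_m$ maximize $F$ on a nonempty cell $B_m$. The first factor on the right is at most $F(g_m)$. The Prékopa–Leindler inequality, applied to $F\mathbf 1_{B_m}$ and its reflection, gives

$$\int_{B_m}F\le F(g_m)\int F.$$

It remains to sum $F(g_m)$ over the cells. We encode $g_m$ by the perceptron rule. Start at $g'=0$. While $|V_j^\top(g_m-g')|>1/4$ for some $j\in I$, add $\pm V_j/(4\varrho^2)$ to $g'$, with the sign of that inner product. Each update lowers $\|g_m-g'\|^2$ by at least $1/(16\varrho^2)$.

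This produces a word of length $\ell\le16\varrho^2\|g_m\|^2$ over at most $2n$ letters. Since $\|g_m\|\ge R$,

$$e^{-\|g_m\|^2/2}\le e^{-R^2/4}\,e^{-\ell/(64\varrho^2)}.$$

The word confines each $V_j^\top g_m$ to an interval of length $1/2$. If this interval contains no zero of the cosine, it determines $m_j$. Otherwise there are two choices of $m_j$, and $|\cos|\le1/2$ on the interval. Hence the sum of $f_I(g_m)$ over all cells with a given word is at most 1. For small $c_\eta$,

$$\sum_mF(g_m)\le e^{-R^2/4}\sum_{\ell\ge0}\big(2n\,e^{-1/(64\varrho^2)}\big)^\ell\le2e^{-R^2/4}.$$

This proves (12).

**The second moment.** Normalize so that $\|a\|^2+\|z\|^2=1$. For uniformly distributed $s$, the Fourier transform of the Gaussian gives

$$\mathbb E_se^{-\|V^\top s\|^2/2+\lambda s^\top(a+Vz)}=e^{\lambda^2\|z\|^2/2}\;\mathbb E_g\Big[e^{-\mathrm i\lambda z^\top g}\prod_j\cosh(\lambda a_j+\mathrm i\theta_j)\Big].$$

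Differentiate twice at $\lambda=0$. The required variance equals

$$\frac{\mathbb E\Big[\prod_j\cos\theta_j\,\Big(\|z\|^2+\sum_ja_j^2\sec^2\theta_j-\big(\sum_ja_j\tan\theta_j-z^\top g\big)^2\Big)\Big]}{\mathbb E\prod_j\cos\theta_j}.\tag{13}$$

Choose $\theta_*\in(0,\pi/2)$ with $\sec^2\theta_*=1+\eta/2$. Let

$$\mathcal B=\{\max_j|\theta_j|\le\theta_*\},\qquad Z_0=\mathbb E\Big[\mathbf 1_{\mathcal B}\prod_j\cos\theta_j\Big]>0.$$

The event $\mathcal B$ contributes $Z_0$ to the denominator of (13), and at most $(1+\eta/2)Z_0$ to the numerator.

Outside $\mathcal B$, expand the square. The terms $a_j^2\tan^2\theta_j$ cancel. So both integrands are bounded in absolute value by a sum of $O(n^2)$ terms of the form $(1+(z^\top g)^2)f_I$, where $I$ omits at most two indices.

Under the probability measure with density $f_I/\mathbb Ef_I$ relative to the Gaussian, (12) gives

$$\Pr(\mathcal B^c)\le4n\,e^{-\theta_*^2/(4\varrho^2)}\le\tfrac12,\qquad \mathbb E(z^\top g)^4=O(1).$$

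The first bound implies $\mathbb Ef_I\le2\sec^2\theta_*\,Z_0\le3Z_0$. By Cauchy–Schwarz, the contribution of $\mathcal B^c$ to either expectation in (13) is

$$O\big(n^{5/2}e^{-\theta_*^2/(8\varrho^2)}\big)\,Z_0.$$

For small $c_\eta$, this is at most $\eta Z_0/10$. Hence (13) is at most $(1+0.6\eta)/(1-0.1\eta)\le1+\eta$. $\square$
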